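\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dcon}{\overset{d}{\longrightarrow}}

\begin{document}
\title{On the range of validity of the central limit theorem for the sample mean of a renewal sampled L\'evy driven moving average}
\author{Claude}
\date{Autonomous unpublished manuscript}
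\maketitle

\begin{abstract}
We study the sample mean of a moving average that is driven by a centred L\'evy process with finite variance and observed at independent renewal times. Its standardization is asymptotically normal for all square integrable kernels with diverging partial sum variance if and only if the waiting time has a finite second moment and either satisfies Cram\'er's condition or, for a Brownian driver, is arithmetic. If the driver has jumps and the waiting time is integrable and violates Cram\'er's condition, normality fails for an integrable kernel of order $O(|t|^{-1/2})$, although the sampled autocovariances decay exponentially. No such example has order $o(|t|^{-1/2})$. With waiting times $1$ and $\sqrt2$, even a Gaussian process can produce a Laplace limit along a subsequence. We also give a necessary and sufficient condition for convergence at rate $\sqrt n$.
\end{abstract}

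\noindent{\bf Mathematics subject classification:} 60F05, 60G10, 60G51, 60K05.

\noindent{\bf Key words:} central limit theorem, counterexample, Cram\'er's condition, L\'evy process, moving average, renewal sampling, sample mean.

\section{Introduction}

This paper asks how far the central limit theorem for the sample mean of a renewal sampled moving average can be extended. Throughout, $L$ is a two-sided L\'evy process with $\E L_1=0$, $\E L_1^2=1$ and L\'evy measure $\nu$, and
\begin{equation}\label{X}
X_t=\int_\R f(t-s)\dd L_s,\qquad t\in\R,
\end{equation}
with a real kernel $f\in L^2(\R)$. The waiting times $W,W_1,W_2,\dots$ are i.i.d., nonnegative and independent of $L$, and $P(W>0)>0$. We put $T_0=0$ and
\[
T_k=W_1+\dots+W_k,\qquad Y_k=X_{T_k},\qquad S_n=\sum_{k=1}^nY_k,\qquad s_n^2=\E S_n^2 .
\]
The sequence $Y$ is strictly stationary, and we write $\gamma(k)=\E(Y_0Y_{|k|})$.

In discrete time the corresponding question is settled by a theorem of Ibragimov \cite[Theorem 18.6.5]{IL}. For a moving average of centred i.i.d.\ variables with finite variance and square summable coefficients, the standardized partial sums are asymptotically normal as soon as their variance tends to infinity.

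The available results for (\ref{X}) ask for more. Cohen and Lindner \cite{CL} treat equidistant times under a summability condition on $|f|$. Brandes and Curato \cite[Theorem 3.2]{BC} allow arbitrary waiting times and prove $S_n/\sqrt n\dcon N(0,\sum_{k\in\Z}\gamma(k))$ if
\begin{equation}\label{BC}
\sum_{k\ge1}\E\int_\R|f(u)f(u+T_k)|\dd u<\infty
\end{equation}
and if $\E(L_1^2\log^+|L_1|)$ and $\int f^2\log^+|f|$ are finite. They verify (\ref{BC}) for bounded kernels of order $|t|^{-\alpha}$ with $\alpha>1$. Sufficient conditions in terms of mixing or weak dependence coefficients follow from Brandes, Curato and Stelzer \cite{BCS} and, in discrete time, from Guillotin-Plantard and Prieur \cite{GP}. For causal kernels asymptotic to $ct^{d-1}$, $0<d<1/2$, Ould Haye and Philippe \cite{OP25,OP26} obtain a normal limit whenever $\E W<\infty$. Their non-normal limits all require $\E W=\infty$.

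These results might suggest that a finite mean of $W$, or summable autocovariances, will do for every kernel. Neither is true, even when both are assumed. Let $\ph(\xi)=\E\e^{i\xi W}$. Cram\'er's condition
\begin{equation}\tag{C}
\limsup_{|\xi|\to\infty}|\ph(\xi)|<1
\end{equation}
holds if the law of $W$ has an absolutely continuous component, and fails if it is discrete. We call $W$ \emph{arithmetic} if $W\in d\Z$ a.s.\ for some $d>0$. Our main result, Theorem \ref{main}, says that Ibragimov's theorem carries over to $Y$ exactly when $\E W^2<\infty$ and either (C) holds, or $W$ is arithmetic and $L$ is a Brownian motion. Thus Poisson sampling needs no condition on $f\neq0$ at all.

Two constructions give the necessity, and each meets a positive result. First, we show that (\ref{BC}) can be replaced by mere convergence of $s_n^2/n$ if $L$ is a Brownian motion, or (C) holds, or $f(t)=o(|t|^{-1/2})$. If the first two fail and $\E W<\infty$, there is a counterexample with $f(t)=O(|t|^{-1/2})$ and exponentially decaying $\gamma$. Second, let $1<\beta\le2$. Under (C) and $\E W^\beta<\infty$, the central limit theorem holds whenever $f\ne0$ and $s_n^2=O(n^\beta)$. If a moment of $W$ of order less than $\beta$ is infinite, or if $W$ is neither arithmetic nor satisfies (C), then some kernel with $s_n^2=O(n^\beta)$ yields a Laplace limit along a subsequence.

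Several of our tools are known. The martingale in Section 3 is that of Gordin and Lif\v{s}ic \cite{GL} for Markov chains with a normal transition operator. The variance formula (\ref{var}) is an instance of the one in Deligiannidis, Peligrad and Utev \cite[Theorem 6]{DPU}. Centring at a conditional expectation is familiar from quenched limit theory, see Voln\'y and Woodroofe \cite{VW}. Uncorrelated stationary sequences without a central limit theorem were constructed by Herrndorf \cite{He}, and Zhao and Woodroofe \cite[Section 6]{ZW} superpose linear processes with increasingly rare innovations. Our first construction realizes this last mechanism with a single kernel, for any given driver with jumps and any integrable waiting time that violates (C).

Section 2 collects preliminary facts. Section 3 contains the criterion for convergence at rate $\sqrt n$ and the positive results, and Section 4 the two constructions and the classification. In Section 5 we compare equidistant and Poisson sampling for an explicit kernel. Section 6 closes with two remaining questions.

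\section{Preliminaries}

We work with jointly measurable versions of all processes. The constants $c,C>0$ may change from line to line. For real $h\in L^2(\R)$ let
\[
\hat h(\xi)=\int\e^{-i\xi t}h(t)\dd t,\qquad m_h(\mathrm d\xi)=\frac{|\hat h(\xi)|^2}{2\pi}\dd\xi,\qquad I(h)=\int h(-s)\dd L_s .
\]
The map $I$ is a linear isometry. By Rajput and Rosi\'nski \cite{RR}, $I(h)$ is infinitely divisible, its L\'evy measure on $\R\setminus\{0\}$ is the image of $\mathrm ds\,\nu(\mathrm dx)$ under $(s,x)\mapsto h(s)x$, and
\[
\E\e^{itI(h)}=\exp\int\Psi(th(s))\dd s .
\]
Here $\Psi$ is the characteristic exponent of $L_1$, so $\Psi(u)\sim-u^2/2$ as $u\to0$. For a random $h$ independent of $L$, these formulas hold conditionally on $h$. We also use the norm
\[
\ell(h)=\inf\{\|h'\|_\infty+\|h''\|_2\colon h=h'+h''\}.
\]
Part (a) below is a form of Lindeberg's theorem, compare \cite[Proposition 1]{OP26}. Normal laws may be degenerate.

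\begin{lemma}\label{levy}
Let $h_n$ be random elements of $L^2(\R)$ independent of $L$.

\noindent(a) If $\|h_n\|_2^2\dcon V$ and $\ell(h_n)\to0$ in probability, then $\E\e^{itI(h_n)}\to\E\e^{-t^2V/2}$ for all $t$.

\noindent(b) If the $h_n$ are deterministic, $\nu\ne0$, and $I(h_n)$ converges to a normal law, then $\Leb\{|h_n|\ge c\}\to0$ for every $c>0$.

\noindent(c) If $(I(h_n))$ is tight, then so is $\big(\int\min(h_n(s)^2,1)\dd s\big)$.
\end{lemma}

\begin{proof}
(a) Suppose first that $h_n=h_n'+h_n''$ is deterministic and bounded in $L^2$, with $\|h_n'\|_\infty+\|h_n''\|_2\to0$. Then $I(h_n'')\to0$ in $L^2$ and $\int\Psi(th_n')+t^2\|h_n'\|_2^2/2\to0$. Hence $\E\e^{itI(h)}-\e^{-t^2\|h\|_2^2/2}\to0$ as $\ell(h)\to0$, uniformly on bounded subsets of $L^2$. Now condition on $h_n$.

(b) Choose $\delta>0$ with $\nu\{|x|\ge\delta\}>0$. The L\'evy measure of $I(h_n)$ gives $\{|x|\ge c\delta\}$ a mass of at least $\Leb\{|h_n|\ge c\}\,\nu\{|x|\ge\delta\}$. When infinitely divisible laws converge to a normal law, this mass tends to zero \cite[Theorem 8.7]{Sa}.

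(c) Write $\psi(u)=-\operatorname{Re}\Psi(u)=\sigma_0^2u^2/2+\int(1-\cos ux)\,\nu(\mathrm dx)$ and $Q_n(t)=\int\psi(th_n(s))\dd s$. The function $\sqrt{Q_n}$ is even and subadditive, by Minkowski's inequality. Subtracting from $I(h_n)$ the integral of $h_n$ against an independent copy of $L$ gives a tight sequence with characteristic functions $\E\e^{-2Q_n(t)}$. So for $\eps>0$ there is $\delta>0$ with $P(Q_n(t)>1)\le\eps$ for all $n$ and $t\in[0,\delta]$.

With probability at least $1-4\eps$, the set $G=\{t\in[0,\delta]\colon Q_n(t)\le1\}$ therefore has measure greater than $3\delta/4$. Then $G$ meets $G+t$ for all $t\in[0,\delta/2]$, so $Q_n\le4$ on $[0,\delta/2]$. Since $1-(\sin y)/y\ge c\min(y^2,1)$, we have $\int_0^{\delta/2}\psi(tx)\dd t\ge c_\delta\min(x^2,1)$ for all $x$, with $c_\delta>0$. Thus $\int\min(h_n^2,1)\le2\delta/c_\delta$ with probability at least $1-4\eps$.
\end{proof}

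For a kernel $h$ put
\[
g_n^h(s)=\sum_{k=1}^nh(T_k+s),\qquad \bar g_n^h=\E g_n^h,\qquad s_n(h)^2=\E\|g_n^h\|_2^2 .
\]
We omit $h$ when $h=f$. Then $S_n=I(g_n)$, and $s_n(\cdot)$ is a seminorm with $s_n(h)\le n\|h\|_2$. We further set
\[
A_n=\E(S_n\mid L)=I(\bar g_n),\qquad a_n=\|\bar g_n\|_2 .
\]

\begin{lemma}\label{count}
Let $q=(\E\e^{-W})^{1/2}<1$. Then $P(T_k\le x)\le\e^xq^{2k}$. For each $p\ge1$ there is $C_p$ such that, for all Borel functions $h$,
\begin{equation}\label{local}
\sup_{u\in\R}\Big(\E\Big(\sum_{k\ge0}|h(u\pm T_k)|\Big)^p\Big)^{1/p}\le C_p\sum_{i\in\Z}\sup_{[i,i+1]}|h| .
\end{equation}
If $|h(t)|\le(1+|t|)^{-1/2}$ for all $t$, then $\|\bar g_n^h\|_\infty\le C\sqrt n$, where $C$ depends only on the law of $W$.
\end{lemma}

\begin{proof}
The first bound is Markov's inequality for $\e^{-T_k}$. By the strong Markov property, the number of $T_k$ in a closed unit interval is stochastically dominated by $\#\{k\ge0\colon T_k\le1\}$, which has all moments. Minkowski's inequality gives (\ref{local}). For the last claim, apply (\ref{local}) to $h\ind_{[-n,n]}$ and use $|h|\le n^{-1/2}$ outside $[-n,n]$.
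\end{proof}

We have $\hat g_n=\hat fD_n$, where $D_n(\xi)=\sum_{k=1}^n\e^{i\xi T_k}$. Hence $s_n^2=\int K_n\dd m_f$ with $K_n=\E|D_n|^2$. The set $\{\ph=1\}$ is a discrete subgroup of $\R$. Outside it we define
\[
B(\xi)=\frac{1-|\ph(\xi)|^2}{|1-\ph(\xi)|^2},\qquad Z_j(\xi)=\e^{i\xi T_{j-1}}\frac{\e^{i\xi W_j}-\ph(\xi)}{1-\ph(\xi)},
\]
and we put
\[
\tau^2=\tau^2(f)=\int B\dd m_f\in[0,\infty].
\]
For $\E W<\infty$, the function $B$ is proportional to the density of the Bartlett spectrum of the renewal process, see \cite[Section 8.2]{DV}. The $Z_j$ are martingale differences with $\E(|Z_j|^2\mid W_1,\dots,W_{j-1})=B$.

We use the martingale central limit theorem \cite[Corollary 3.1]{HH} in the following form, which also holds along subsequences. Let $d_j$ be square integrable martingale differences such that, in probability and for every $\eps>0$,
\begin{equation}\label{mclt}
\frac1n\sum_{j=1}^n\E(d_j^2\mid\F_{j-1})\to v,\qquad\frac1n\sum_{j=1}^n\E\big(d_j^2\ind_{\{|d_j|>\eps\sqrt n\}}\mid\F_{j-1}\big)\to0,
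\end{equation}
with a constant $v$. Then $n^{-1/2}\sum_{j\le n}d_j\dcon N(0,v)$.

\begin{lemma}\label{sums}
(a) Wherever $\ph\neq1$,
\begin{gather}
D_n=\sum_{k=1}^n\ph^k+\sum_{j=1}^n(1-\ph^{n-j+1})Z_j,\label{dec}\\
K_n\le\min\big(n^2,\ 10n/|1-\ph|\big).\label{Kn}
\end{gather}
(b) For every $f$,
\begin{equation}\label{var}
(s_n^2-a_n^2)/n\to\tau^2 .
\end{equation}
If $W$ is not constant and $f\ne0$, then $\tau^2>0$ and hence $s_n\to\infty$.

\noindent(c) If $|\ph(\xi)|<1$ and $\ph(2\xi)\ne1$, then $|D_n(\xi)|^2/(nB(\xi))$ converges in distribution to the standard exponential law, and its mean tends to $1$.
\end{lemma}

\begin{proof}
The first sum in (\ref{dec}) is $\E D_n$, and the $j$th term of the second is $\E(D_n\mid W_1,\dots,W_j)-\E(D_n\mid W_1,\dots,W_{j-1})$. By orthogonality,
\begin{equation}\label{Kid}
K_n=\Big|\sum_{k=1}^n\ph^k\Big|^2+B\sum_{j=1}^n|1-\ph^j|^2 .
\end{equation}
Both $B$ and $|\sum_{k\le n}\ph^k|$ are at most $2/|1-\ph|$, and the latter is also at most $n$. This gives (\ref{Kn}).

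The first term in (\ref{Kid}) has $m_f$-integral $a_n^2$. The second, divided by $n$, is at most $4B$ and tends to $B$. So (\ref{var}) follows by dominated convergence if $\tau^2<\infty$, and by Fatou's lemma otherwise. If $W$ is not constant, then $\{|\ph|=1\}$ is discrete and $B>0$ a.e.

In (c), the $Z_j(\xi)$ are bounded and $D_n(\xi)=\sum_{j\le n}Z_j(\xi)+O(1)$. The conditional mean of $Z_j(\xi)^2$ is a constant times $\e^{2i\xi T_{j-1}}$. Its averages tend to zero in $L^2$, by (\ref{Kn}) at $2\xi$. By (\ref{mclt}) and the Cram\'er--Wold device, the real and imaginary parts of $D_n(\xi)/\sqrt n$ converge jointly to independent $N(0,B(\xi)/2)$ variables. The convergence of the mean follows from (\ref{Kid}).
\end{proof}

\begin{lemma}\label{period}
If (C) fails, there are $\theta_r\to\infty$ such that $\e^{2\pi i\theta_rT_k}\to1$ a.s.\ for every $k$.
\end{lemma}

\begin{proof}
There are $\xi_r\to\infty$ and $z$ with $|z|=1$ and $\ph(\xi_r)\to z$. Then $\e^{i\xi_rW}\to z$ in probability, so $\ph(l\xi_r)\to z^l$ for each integer $l\geq1$. The powers $z^l$ come arbitrarily close to $1$. Hence $\ph(2\pi\theta_r)\to1$ for some $\theta_r\to\infty$, and $\e^{2\pi i\theta_rW}\to1$ a.s.\ along a subsequence.
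\end{proof}

\section{Sample Mean}

We first describe the fluctuations of $S_n$ around $A_n$.

\begin{proposition}\label{cond}
If $\tau^2<\infty$, then for every $t\in\R$
\[
\E\big(\e^{it(S_n-A_n)/\sqrt n}\mid L\big)\to\e^{-t^2\tau^2/2}\quad\text{in }L^1 .
\]
\end{proposition}

\begin{proof}
Define real functions $\zeta_w$ by
\[
\hat\zeta_w(\xi)=\hat f(\xi)\frac{\e^{i\xi w}-\ph(\xi)}{1-\ph(\xi)} .
\]
They belong to $L^2$ for $P_W$-almost every $w$, with $\E\|\zeta_W\|_2^2=\tau^2$ and $\E\zeta_W=0$. The variables $d_j=I(\zeta_{W_j}(T_{j-1}+\cdot))$ are therefore identically distributed martingale differences with variance $\tau^2$, for $\F_j=\sigma(L,W_1,\dots,W_j)$. The integrand of $d_j$ has Fourier transform $\hat fZ_j$. By (\ref{dec}) and dominated convergence,
\begin{equation}\label{rest}
\E\Big(S_n-A_n-\sum_{j=1}^nd_j\Big)^2=\int B\sum_{j=1}^n|\ph|^{2j}\dd m_f=o(n).
\end{equation}

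The second limit in (\ref{mclt}) holds in $L^1$ because the $d_j$ are identically distributed. For the first, note that $\E(d_j^2\mid\F_{j-1})=U_{T_{j-1}}$, where
\[
U_t=\int I(\zeta_w(t+\cdot))^2\,P_W(\mathrm dw),\qquad\E U_t=\tau^2 .
\]
Obtain $U_t^{(r)}$ by replacing $\zeta_w$ with $\zeta_w\ind_{[-r,r]}$ and then taking the minimum with $r$. The quantity $\E|U_t-U^{(r)}_t|$ does not depend on $t$ and tends to zero as $r\to\infty$. The process $U^{(r)}$ is stationary, $2r$-dependent and bounded by $r$. So the covariance of its values at $T_j$ and $T_{j+k}$ is at most $r^2P(T_k\le2r)$ in modulus, and its averages along the $T_j$ converge in $L^2$ to its mean. Letting $r\to\infty$ gives the first limit in (\ref{mclt}) in $L^1$, with $v=\tau^2$.

Every subsequence thus has a further subsequence along which (\ref{mclt}) holds under $P(\cdot\mid L)$, for almost every path of $L$ and all rational $\eps$. For almost every path, the $d_j$ are also square integrable martingale differences under $P(\cdot\mid L)$. The martingale central limit theorem and (\ref{rest}) finish the proof.
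\end{proof}

By (\ref{var}), $\tau^2=\infty$ forces $s_n^2/n\to\infty$. This alone does not exclude a limit of $S_n/\sqrt n$, since the variance could be carried by rare events. The following lower bound does.

\begin{proposition}\label{nec}
If $\tau^2=\infty$, then no subsequence of $S_n/\sqrt n$ is tight.
\end{proposition}

\begin{proof}
Let $\mathcal K$ be the space of real $\kappa\in L^2$ for which $\hat\kappa$ has compact support disjoint from $\{\ph=1\}$. For such $\kappa$ we have $\tau^2(\kappa)<\infty$ and $\|\bar g_n^\kappa\|_2=O(1)$. Proposition \ref{cond}, applied with a Brownian driver, gives
\[
\E\exp\big(-t^2\|g_n^\kappa\|_2^2/(2n)\big)\to\exp\big(-t^2\tau^2(\kappa)/2\big).
\]
Hence $\|g_n^\kappa\|_2^2/n\to\tau^2(\kappa)$ in probability.

Fix a Schwartz function $\kappa\in\mathcal K$. The product $\langle g_n,g_n^\kappa\rangle$ does not change if $\hat f$ is restricted to the support of $\hat\kappa$. By polarization,
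\begin{equation}\label{pol}
\frac1n\langle g_n,g_n^\kappa\rangle\to[f,\kappa]:=\frac1{2\pi}\int\hat f\,\overline{\hat\kappa}\,B\dd\xi\quad\text{in probability}.
\end{equation}
We claim that the pointwise product satisfies
\begin{equation}\label{prod}
\E\|g_ng_n^\kappa\|_2^2=o(n^2).
\end{equation}
Put $\Sigma^h_k(u)=\sum_{l=1}^n|h(u+T_l-T_k)|$. Applying (\ref{local}) separately to $l\ge k$ and $l<k$ shows that each moment of $\Sigma_k^h(u)$ is bounded uniformly in $n,k,u$, if $h=\kappa$ or if $h$ is bounded with compact support. In the latter case,
\[
\E\|g_n^hg_n^\kappa\|_2^2\le\sum_{k=1}^n\int|h(u)|\,\E\big[\Sigma_k^h(u)\Sigma_k^\kappa(u)^2\big]\dd u=O(n).
\]
For arbitrary $h\in L^2$, the Cauchy--Schwarz inequality gives
\[
\E\|g_n^hg_n^\kappa\|_2^2\le n\sum_{k=1}^n\int h(u)^2\,\E\big[\Sigma_k^\kappa(u)^2\big]\dd u\le C_\kappa n^2\|h\|_2^2 .
\]
Approximating $f$ in $L^2$ by bounded functions with compact support proves (\ref{prod}).

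Suppose now that $S_n/\sqrt n$ is tight along a subsequence. By Lemma \ref{levy}(c) there is $M$, not depending on $\kappa$, such that $\int\min(g_n^2/n,1)\le M$ with probability at least $1/2$ along it. On this event the set $\{|g_n|>\sqrt n\}$ has measure at most $M$, and the integral of $g_n^2$ over its complement is at most $Mn$. Therefore
\[
|\langle g_n,g_n^\kappa\rangle|\le\sqrt{Mn}\,\|g_n^\kappa\|_2+\sqrt M\,\|g_ng_n^\kappa\|_2 .
\]
Dividing by $n$ and using (\ref{pol}) and (\ref{prod}), we obtain $|[f,\kappa]|\le\sqrt M\,\tau(\kappa)$.

Let $J$ be a symmetric compact set disjoint from $\{\ph=1\}$. Since $B$ is bounded near $J$, we may let $\hat\kappa$ run through mollifications of $\hat f\ind_J$ by even kernels. This yields $\int_JB\dd m_f\le M$, and hence $\tau^2\le M$.
\end{proof}

Together, the two propositions reduce the problem to integrals of the deterministic functions $\bar g_n$.

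\begin{theorem}\label{crit}
Along any subsequence, $S_n/\sqrt n$ converges in distribution if and only if $\tau^2<\infty$ and $A_n/\sqrt n$ converges in distribution. The limit of $S_n/\sqrt n$ is then the convolution of $N(0,\tau^2)$ with the limit of $A_n/\sqrt n$.
\end{theorem}

\begin{proof}
By Proposition \ref{nec} we may assume $\tau^2<\infty$. As $A_n$ is a function of $L$, Proposition \ref{cond} gives $\E\e^{itS_n/\sqrt n}=\e^{-t^2\tau^2/2}\,\E\e^{itA_n/\sqrt n}+o(1)$. Apply L\'evy's continuity theorem.
\end{proof}

\begin{lemma}\label{flat}
(a) Under (C), $A_n/a_n\dcon N(0,1)$ along every subsequence with $a_n\to\infty$.

\noindent(b) If $f(t)=o(|t|^{-1/2})$ as $|t|\to\infty$, or if (\ref{BC}) holds, then $A_n/a_n\dcon N(0,1)$ along every subsequence with $\liminf a_n^2/n>0$.
\end{lemma}

\begin{proof}
By Lemma \ref{levy}(a) it suffices to show $\ell(\bar g_n)=o(a_n)$.

(a) Let $\delta>0$. Under (C), $\ph$ equals $1$ only at the origin, and $|1-\ph|$ is bounded below on $\{|\xi|\ge\delta\}$. The Fourier transform of $\bar g_n$ is $\hat f\sum_{k\le n}\ph^k$. So the part of $\bar g_n$ with frequencies $|\xi|\ge\delta$ is bounded in $L^2$. The remaining part has supremum at most $(\delta/\pi)^{1/2}a_n$, by Fourier inversion and the Cauchy--Schwarz inequality. Let $n\to\infty$ and then $\delta\to0$.

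(b) We show $\ell(\bar g_n)=o(\sqrt n)$. A bounded kernel with compact support contributes $O(1)$ to $\ell(\bar g_n)$, by (\ref{local}).

If $f(t)=o(|t|^{-1/2})$, choose $r$ with $|f(t)|\le\eps(1+|t|)^{-1/2}$ for $|t|>r$. This tail contributes at most $C\eps\sqrt n$, by Lemma \ref{count}. For $h$ supported in $[-r,r]$, the Cauchy--Schwarz inequality and (\ref{local}) give $\|\bar g_n^h\|_2^2\le C_rn\|h\|_2^2$. It remains to split $f\ind_{[-r,r]}$ into a bounded function and such an $h$ with $C_r\|h\|_2^2\le\eps^2$.

Under (\ref{BC}), let $h_r(t)=f(t)\ind_{\{|t|>r\text{ or }|f(t)|>r\}}$. Then
\[
\frac1n\|\bar g_n^{h_r}\|_2^2\le\frac{s_n(h_r)^2}n\le2\sum_{k\ge0}\E\int|h_r(u)h_r(u+T_k)|\dd u,
\]
which tends to zero as $r\to\infty$ by dominated convergence.
\end{proof}

\begin{theorem}\label{rootn}
Assume at least one of the following: $L$ is a Brownian motion; (C) holds; $f(t)=o(|t|^{-1/2})$ as $|t|\to\infty$; (\ref{BC}) holds. Then $S_n/\sqrt n$ converges in distribution if and only if $s_n^2/n$ has a finite limit $v$. In that case $S_n/\sqrt n\dcon N(0,v)$.
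\end{theorem}

\begin{proof}
Either property implies $\tau^2<\infty$, by Proposition \ref{nec} and (\ref{var}). Consider a subsequence with $a_n^2/n\to b\in[0,\infty]$, so that $s_n^2/n\to\tau^2+b$. If $b>0$, then $A_n/a_n\dcon N(0,1)$, trivially for a Brownian motion and otherwise by Lemma \ref{flat}. If $b=0$, then $A_n/\sqrt n\to0$ in $L^2$. By Theorem \ref{crit}, $S_n/\sqrt n$ converges along the subsequence to $N(0,\tau^2+b)$ if $b<\infty$, and does not converge if $b=\infty$. So, given $\tau^2<\infty$, both properties are equivalent to $a_n^2/n$ having a finite limit.
\end{proof}

\begin{remark}\label{sumrem}
If $\sum_k|\gamma(k)|<\infty$, then $s_n^2/n\to\sum_{k\in\Z}\gamma(k)$. This is the case under (\ref{BC}), so both logarithmic conditions can be dropped from \cite[Theorem 3.2]{BC}. Under each of the other three assumptions, (\ref{BC}) itself can be replaced by summability of $|\gamma|$.
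\end{remark}

For faster growing variances, moments of the waiting time enter.

\begin{theorem}\label{sd}
Let $1<\beta\le2$ and $\E W^\beta<\infty$. Assume (C), or that $W$ is arithmetic and $L$ is a Brownian motion. If $s_n\to\infty$ and $s_n^2=O(n^\beta)$, then $S_n/s_n\dcon N(0,1)$. For $\beta=2$ the bound on $s_n^2$ holds for every $f$.
\end{theorem}

\begin{proof}
We first show $\tau^2<\infty$. Let $\rho(\xi)$ be the distance from $\xi$ to $\{\ph=1\}$. Under (C) we have $\rho(\xi)=|\xi|$, and in the arithmetic case $\ph$ is periodic. Since $\ph'(0)=i\E W\ne0$, in both cases $|1-\ph|\ge c\min(\rho,1)$. Moreover
\[
1-|\ph|^2\le2(1-\operatorname{Re}\ph)\le4\E\min(1,\rho^2W^2).
\]
For $\beta=2$ it follows that $B$ is bounded.

Let $\beta<2$. As $|1-\ph^k|\le k\rho\,\E W$, we have $|\sum_{k\le n}\ph^k|\ge n/2$ on $\{\rho\le(2n\E W)^{-1}\}$. This set therefore has $m_f$-measure at most $4a_n^2/n^2\le Cn^{\beta-2}$. Hence $m_f\{\rho\le x\}\le Cx^{2-\beta}$ for $0<x\le1$. Summing over the sets $\{2^{-j-1}<\rho\le2^{-j}\}$ gives
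\[
\tau^2\le C+C\,\E\sum_{j\ge0}2^{j\beta}\min(1,4^{-j}W^2)\le C+C\,\E W^\beta<\infty .
\]

If $W$ is constant, then $L$ is a Brownian motion and $S_n$ is Gaussian. Otherwise $\tau^2>0$, and $s_n^2\sim a_n^2+n\tau^2$ by (\ref{var}). Take a subsequence with $a_n^2/s_n^2\to b\in[0,1]$. Then $A_n/s_n\dcon N(0,b)$, by Lemma \ref{flat}(a) or by Gaussianity. By Proposition \ref{cond}, the pair $(A_n/s_n,(S_n-A_n)/\sqrt n)$ converges to $N(0,b)\otimes N(0,\tau^2)$. Since $n\tau^2/s_n^2\to1-b$, the claim follows.
\end{proof}

\section{Non-Normal Limits}

Our first construction shows that Theorem \ref{rootn} is sharp. When (C) fails, the sampling times stay close to certain fine lattices for many steps. A kernel concentrated near such a lattice lets a single jump of $L$ affect many observations coherently.

\begin{theorem}\label{spike}
Suppose that $\E W<\infty$ and that (C) fails. There is a kernel $f\in L^1(\R)\cap L^\infty(\R)$, with $f(t)=0$ for $t<2$ and $|f(t)|\le\sqrt{2/t}$ for $t\ge2$, such that:

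\noindent(a) $\gamma(k)$ decays exponentially, and $\sum_{k\in\Z}\gamma(k)\ge1/2$;

\noindent(b) for every $L$ with $\nu\ne0$, no subsequence of $S_n/\sqrt n$ converges to a normal law.
\end{theorem}

\begin{proof}
Write $F_{u,v}(t)=\int u(s)v(s+t)\dd s$, so that $\gamma(k)=\E F_{f,f}(T_k)$ for $k\ge0$. Let $\bar w=\max(1,\E W)$ and $\eps=1/(48\bar w)$.

\emph{Step 1: the building blocks.} For $j\ge0$ put $b_j=2^j$ and
\[
h_j=\frac{\ind_{[2b_j,3b_j)}-\ind_{[3b_j,4b_j)}}{2b_j},\qquad\Lambda_b(t)=\frac1b\Big(1-\frac{|t|}b\Big)^+ .
\]
If $u$ is $1/b$ times the indicator of an interval of length $b$, then $F_{u,u}=\Lambda_b$. The parallelogram identity therefore gives
\begin{equation}\label{haar}
F_{h_j,h_j}=\Lambda_{b_j}-\Lambda_{2b_j},\qquad\sum_{j\ge0}F_{h_j,h_j}=\Lambda_1 .
\end{equation}
Let $\chi_j$ be the $1$-periodic function which equals $(2b_j)^{1/2}$ on $[0,\frac1{4b_j})$, equals $-(2b_j)^{1/2}$ on $[\frac1{4b_j},\frac1{2b_j})$, and vanishes on the rest of $[0,1)$. It has mean $0$ and mean square $1$. For a frequency $\theta\ge1$, to be chosen depending on $j$, set $u_j(t)=h_j(t)\chi_j(\theta t)$. For any choice,
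\begin{equation}\label{shape}
|u_j|=(2b_j)^{-1/2}\ind_{G_j},\qquad G_j\subset[2b_j,4b_j),\qquad\Leb(G_j)\le2 .
\end{equation}
Hence $f=\sum_ju_j$ has the stated support, size and integrability. Also $\|u_j\|_2\le b_j^{-1/2}$, so that $F_{f,f}=\sum_{i,j}F_{u_i,u_j}$ with absolute and uniform convergence.

\emph{Step 2: the frequencies.} Put $e_{jj}=F_{u_j,u_j}-F_{h_j,h_j}$, and $e_{ij}=F_{u_i,u_j}$ for $i\ne j$. Suppose that $u_0,\dots,u_{j-1}$ are fixed, and let the frequency of $u_j$ run through the sequence $\theta_r$ of Lemma \ref{period}. Recall Fej\'er's lemma: for $v\in L^1$ and bounded $1$-periodic $\chi$,
\[
\int v(s)\chi(\theta s)\dd s\to\int v\cdot\int_0^1\chi\qquad(\theta\to\infty).
\]
It shows that $e_{ij}(t)\to0$ and $e_{ji}(t)\to0$ for all $t$ and $i<j$. Next,
\[
F_{u_j,u_j}(t)=\int h_j(s)h_j(s+t)\chi_j(\theta_rs)\chi_j(\theta_rs+\theta_rt)\dd s .
\]
Replacing the last factor by $\chi_j(\theta_rs)$ causes an error of at most $C_j\int_0^1|\chi_j(y+\theta_rt)-\chi_j(y)|\dd y$. This tends to zero if $\e^{2\pi i\theta_rt}\to1$. Fej\'er's lemma for $\chi_j^2$ then shows that $e_{jj}(T_k)\to0$ a.s.\ for every $k$.

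All these error functions are bounded by $2$ and vanish outside $[-4b_j,4b_j]$. By Lemma \ref{count}, $\sum_kq^{-k}P(T_k\le4b_j)<\infty$. By dominated convergence we can thus choose the frequencies one after another so that
\begin{equation}\label{err}
\sum_{i,j\ge0}\ \sum_{k\ge0}q^{-k}\,\E|e_{ij}(T_k)|\le\eps .
\end{equation}

\emph{Step 3: the autocovariances.} By (\ref{haar}) and (\ref{err}),
\[
\sum_{k\ge0}q^{-k}|\gamma(k)-\E\Lambda_1(T_k)|\le\eps .
\]
Since $\Lambda_1(0)=1$ and $0\le\E\Lambda_1(T_k)\le P(T_k\le1)$, this proves (a).

\emph{Step 4: non-normality.} Given $n$, choose $j$ with $3\bar wn\le b_j<6\bar wn$. The function $F_{h_j,h_j}$ equals $1/(2b_j)$ at the origin and has Lipschitz constant $3/(4b_j^2)$. Using (\ref{err}) and $\E T_k\le\bar wn$ for $k\le n$, we find
\[
\langle u_j,\bar g_n\rangle=\sum_{k=1}^n\E F_{u_j,f}(T_k)\ge\frac n{2b_j}-\frac{3\bar wn^2}{4b_j^2}-\eps\ge\frac n{4b_j}-\eps\ge\eps .
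\]
By (\ref{shape}), it follows that $\int_{G_j}|\bar g_n|\ge\eps(2b_j)^{1/2}\ge2\eps\sqrt n$. The part of $G_j$ on which $|\bar g_n|<\eps\sqrt n/2$ contributes at most $\eps\sqrt n$. Moreover $\|\bar g_n\|_\infty\le C\sqrt n$ by Lemma \ref{count}. Therefore
\begin{equation}\label{big}
\Leb\{|\bar g_n|/\sqrt n\ge\eps/2\}\ge\eps/C\qquad\text{for all }n .
\end{equation}
If $S_n/\sqrt n$ had a normal limit along a subsequence, then by Theorem \ref{crit} so would $A_n/\sqrt n=I(\bar g_n/\sqrt n)$, as one sees by dividing characteristic functions. For $\nu\ne0$ this is excluded by (\ref{big}) and Lemma \ref{levy}(b).
\end{proof}

\begin{remark}
(a) The kernel is bounded and $L$ may have bounded jumps, so the example can be taken to satisfy all hypotheses of \cite[Theorem 3.2]{BC} except (\ref{BC}). Thus the modulus in (\ref{BC}) cannot in general be moved outside the expectation and the integral. Nor can $o(|t|^{-1/2})$ be replaced by $O(|t|^{-1/2})$ in Theorem \ref{rootn}.

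\noindent(b) The assumption $\E W<\infty$ cannot be omitted. The law on the positive integers with $\ph(\xi)=1-(1-\e^{i\xi})^{1/2}$ violates (C) and has
\[
1+B=2\operatorname{Re}\frac1{1-\ph}\ge\frac{\sqrt2}{|1-\ph|} .
\]
If $s_n^2=O(n)$, then $\tau^2<\infty$, so $\int|1-\ph|^{-1}\dd m_f<\infty$, which is the condition of \cite{GL}. Dominated convergence gives $a_n^2=o(n)$, and $S_n/\sqrt n\dcon N(0,\tau^2)$ for every $L$.
\end{remark}

The second construction also works for Gaussian processes. It needs frequencies at which $B$ is large, and the next lemma tells us when they exist.

\begin{lemma}\label{ratio}
Let $1<\beta\le2$, and suppose that $1-|\ph|^2\le C|1-\ph|^\beta$ on $\R$. Then $\E[\min(W,x)^2]=O(x^{2-\beta})$ as $x\to\infty$, and $W$ is arithmetic or satisfies (C).
\end{lemma}

\begin{proof}
Let $H(x)=\E\min(W,x)$ and $x\ge1$. For $0\le\xi\le1/x$ we have $|1-\ph(\xi)|\le2H(x)/x$. Averaging $1-|\ph(\xi)|^2=\E[1-\cos\xi(W_1-W_2)]$ over these $\xi$ gives
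\[
\E\min\big(1,(W_1-W_2)^2/x^2\big)\le C(H(x)/x)^\beta .
\]
Choose $r$ with $P(W\le r)\ge1/2$. On $\{W_1\ge2r,\,W_2\le r\}$ we have $W_1-W_2\ge W_1/2$. Hence
\begin{equation}\label{trunc}
\E[\min(W,x)^2]\le4r^2+Cx^{2-\beta}H(x)^\beta\le Cx^{2-\beta}H(x)^\beta .
\end{equation}
In particular $H'(x)=P(W>x)\le Cx^{-\beta}H(x)^\beta$ for a.e.\ $x\ge1$. If $H$ were unbounded, integrating $H'/H^\beta$ from $x$ to $\infty$ would give $H(x)^{1-\beta}\le Cx^{1-\beta}$. This contradicts $H(x)/x\to0$. So $\E W<\infty$, and the first claim follows from (\ref{trunc}).

Suppose that $W$ is not arithmetic and that (C) fails. With $\theta_r$ from Lemma \ref{period}, $\ph(2\pi\theta_r+\cdot)\to\ph$ uniformly. Since $\ph'(0)=i\E W$, the numbers $\operatorname{Im}\ph(\pm\delta)$ have opposite signs for small $\delta>0$. So for large $r$ there is a $\xi$ within distance $\delta$ of $2\pi\theta_r$ at which $\ph$ is real. These values $\ph(\xi)$ come arbitrarily close to $1$, and they differ from $1$ because $W$ is not arithmetic. At such points $(1-|\ph|^2)/|1-\ph|^\beta=(1+\ph)(1-\ph)^{1-\beta}$ is unbounded, a contradiction.
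\end{proof}

\begin{theorem}\label{laplace}
Let $1<\beta\le2$. Suppose that $W$ is neither arithmetic nor satisfies (C), or that
\begin{equation}\label{heavy}
\limsup_{x\to\infty}x^{\beta-2}\,\E[\min(W,x)^2]=\infty .
\end{equation}
Then there are a bounded continuous $f\in L^2(\R)$ vanishing on $(-\infty,0]$ and integers $n_j\to\infty$ with the following properties. For every $L$ we have $s_n\to\infty$ and $s_n^2=O(n^\beta)$, and $S_{n_j}/s_{n_j}$ converges to the Laplace law with characteristic function $(1+t^2/2)^{-1}$.
\end{theorem}

\begin{proof}
\emph{Step 1: wave packets.} Fix a smooth real $\eta$ supported in $[0,1]$ with $\|\eta\|_2=1$. For $\xi>0$ with $\ph(\xi)\ne1$ and $R\ge1$, let
\[
h(t)=h_{\xi,R}(t)=(2/R)^{1/2}\eta(t/R)\cos(\xi t).
\]
Then $\hat h(x)=(R/2)^{1/2}[\hat\eta(R(x-\xi))+\hat\eta(R(x+\xi))]$. The total mass of $m_h$ is at most $2$ and tends to $1$ as $R\to\infty$. Its mass outside a fixed neighbourhood of $\{\pm\xi\}$ is $O(R^{-p})$ for every $p$. As $|D_n|^2$ is even, continuous and bounded by $n^2$, for fixed $n$
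\begin{equation}\label{packet}
\|g_n^h\|_2^2\to|D_n(\xi)|^2\quad\text{in }L^1\text{ as }R\to\infty .
\end{equation}
The autocovariance function of $h$ is bounded by $2$ and vanishes outside $[-R,R]$. So (\ref{local}) gives
\begin{equation}\label{lin}
s_n(h)^2\le CRn .
\end{equation}
We claim that, for all sufficiently large $R$,
\begin{equation}\label{growth}
s_n(h)^2\le41\,n^\beta|1-\ph(\xi)|^{\beta-2}\qquad\text{for all }n .
\end{equation}
We use $\min(y,z)\le y^{\beta-1}z^{2-\beta}$. On the neighbourhood of $\{\pm\xi\}$ where $|1-\ph|\ge|1-\ph(\xi)|/2$, the bound (\ref{Kn}) yields $K_n\le20n^\beta|1-\ph(\xi)|^{\beta-2}$. By (\ref{Kn}) and (\ref{lin}), the complement contributes to $\int K_n\dd m_h$ at most
\[
C\min(R^{-p}n^2,Rn)\le CR^{2-\beta-p(\beta-1)}n^\beta .
\]
Choosing $p$ so that the exponent of $R$ is negative proves (\ref{growth}).

\emph{Step 2: the kernel.} By Lemma \ref{ratio}, the continuous function $B|1-\ph|^{2-\beta}$ is unbounded on $\{\xi>0\colon\ph(\xi)\ne1\}$. It remains so on the dense subset where $\ph(2\xi)\ne1$.

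Set $n_0=1$. Suppose that integers $n_1,\dots,n_{j-1}$ and multiples $f_1,\dots,f_{j-1}$ of wave packets have been chosen. By (\ref{lin}) there is $C_j\ge1$ with $s_n(f_1+\dots+f_{j-1})^2\le C_jn$ for all $n$. Choose $\xi_j>0$ with $\ph(\xi_j)\neq1$ and $\ph(2\xi_j)\ne1$ such that
\[
\alpha_j:=4^{-j}n_{j-1}^{-2}|1-\ph(\xi_j)|^{2-\beta}\quad\text{satisfies}\quad\alpha_jB(\xi_j)\ge jC_j .
\]
Then $|\ph(\xi_j)|<1$. By Lemma \ref{sums}(c), choose $n_j>n_{j-1}$ so that
\[
V_j=\frac{|D_{n_j}(\xi_j)|^2}{n_jB(\xi_j)}
\]
has mean within $1/j$ of $1$ and law within L\'evy distance $1/j$ of the standard exponential law. Put $v_j^2=n_j\alpha_jB(\xi_j)\ge jC_jn_j$. Finally let $f_j=\sqrt{\alpha_j}\,h_{\xi_j,R}$. By (\ref{packet}) we can take $R$ so large that (\ref{growth}) holds and
\begin{equation}\label{choice}
\|f_j\|_\infty\le2^{-j}/n_j,\qquad\E\big|\,\|g_{n_j}^{f_j}\|_2^2/v_j^2-V_j\big|\le1/j .
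\end{equation}

Since $\|f_j\|_2\le2^{1-j}/n_{j-1}$, the series $f=\sum_{j\ge1}f_j$ converges in $L^2$ as well as uniformly. By (\ref{growth}), $s_n\le\sum_js_n(f_j)\le\sqrt{41}\,n^{\beta/2}$.

\emph{Step 3: the limit.} At sample size $n_j$ all packets but the $j$th are negligible:
\[
s_{n_j}(f-f_j)\le\sqrt{C_jn_j}+n_j\sum_{i>j}\|f_i\|_2\le\sqrt{C_jn_j}+1=o(v_j).
\]
Together with (\ref{choice}), this shows that $s_{n_j}\sim v_j$ and $\|g_{n_j}/v_j\|_2^2\dcon V$, with $V$ standard exponential. As $\|g_{n_j}^{f_j}\|_\infty\le1$, it also shows that $\ell(g_{n_j}/v_j)\to0$ in probability. By Lemma \ref{levy}(a), the characteristic function of $S_{n_j}/v_j$ tends to $\E\e^{-t^2V/2}=(1+t^2/2)^{-1}$. Lastly, $f\ne0$ and $W$ is not constant, so $s_n\to\infty$ by Lemma \ref{sums}(b).
\end{proof}

\begin{remark}
Condition (\ref{heavy}) holds if $\E W^\alpha=\infty$ for some $0<\alpha<\beta$, because $x^{\beta-2}\E[\min(W,x)^2]\ge x^\beta P(W>x)$. So the order of the moment in Theorem \ref{sd} cannot be lowered, and the normal limit of \cite{OP26} for $\E W<\infty$ does not extend from their kernels to all causal ones.

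If $W$ is uniform on $\{1,\sqrt2\}$, Theorem \ref{laplace} applies for every $\beta\in(1,2]$. For a Brownian driver, the central limit theorem then holds whenever $s_n^2/n$ has a finite limit, but it can fail with $s_n^2=O(n^{1+\delta})$ for any given $\delta>0$.
\end{remark}

We can now give the classification.

\begin{theorem}\label{main}
Fix $L$ and the law of $W$.

\noindent(a) We have $S_n/s_n\dcon N(0,1)$ for every $f\in L^2(\R)$ with $s_n\to\infty$ if and only if $\E W^2<\infty$ and, in addition, either (C) holds, or $W$ is arithmetic and $L$ is a Brownian motion.

\noindent(b) Let $\E W<\infty$. We have $S_n/\sqrt n\dcon N(0,\sum_{k\in\Z}\gamma(k))$ for every $f\in L^2(\R)$ with $\sum_k|\gamma(k)|<\infty$ if and only if (C) holds or $L$ is a Brownian motion.

\noindent Both equivalences remain true if only bounded kernels vanishing on $(-\infty,0)$ are admitted.
\end{theorem}

\begin{proof}
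(a) Sufficiency is Theorem \ref{sd} with $\beta=2$. If $\E W^2=\infty$, or if $W$ is neither arithmetic nor satisfies (C), Theorem \ref{laplace} with $\beta=2$ gives a counterexample. In the only remaining case, $W$ is arithmetic, $\E W^2<\infty$ and $\nu\ne0$. Then (C) fails, and Theorem \ref{spike} gives a counterexample, since there $s_n^2/n$ has a positive limit.

(b) Combine Theorem \ref{rootn} and Remark \ref{sumrem} with Theorem \ref{spike}. All counterexamples are bounded and vanish on $(-\infty,0)$.
\end{proof}

\section{An Application to Equidistant and Poisson Sampling}

Brandes and Curato \cite[Section 5]{BC} compare Poisson and equidistant sampling of an Ornstein--Uhlenbeck process through asymptotic variances. For general kernels the two schemes already differ in whether a normal limit exists.

By Theorem \ref{main}(a) and Lemma \ref{sums}(b), exponential waiting times give $S_n/s_n\dcon N(0,1)$ for every $L$ and every $f\ne0$. The same holds if $W$ is uniform on $[1-\delta,1+\delta]$, however small $\delta>0$ is. For $\delta=0$ it fails, and here the kernel of Theorem \ref{spike} can be made explicit. With $\{t\}$ denoting the fractional part and $b_j,h_j$ as in its proof, let
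\begin{equation}\label{ex}
f=\sum_{j\ge0}u_j,\qquad u_j(t)=(2b_j)^{1/2}h_j(t)\,\ind_{[2^{-j-1},2^{-j})}(\{t\}).
\end{equation}

\begin{corollary}
Let $f$ be given by (\ref{ex}), and let $\nu\ne0$.

\noindent(a) If $W$ takes values in $\{1,2,\dots\}$ and $\E W<\infty$, then the $Y_k$ are uncorrelated with variance $1$, and no subsequence of $S_n/\sqrt n$ converges to a normal law.

\noindent(b) If $W$ is exponential with any rate $\lambda>0$, then $S_n/\sqrt n\dcon N(0,1)$.
\end{corollary}

\begin{proof}
The $u_j$ satisfy (\ref{shape}). The intervals $[2^{-j-1},2^{-j})$ are disjoint and have length $1/(2b_j)$, and $h_j$ is constant between consecutive integers. Hence all $e_{ij}$ vanish on $\Z$, and (\ref{haar}) gives $F_{f,f}(k)=\Lambda_1(k)=\ind_{\{k=0\}}$ for $k\in\Z$.

In (a), the $Y_k$ are therefore uncorrelated with variance $1$. Moreover (\ref{err}) holds trivially, so Step 4 in the proof of Theorem \ref{spike} applies unchanged.

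In (b), we have $f\in L^1$ and $\int f=0$. So the series $\sum_{k\in\Z}\gamma(k)$ converges absolutely, with value $F_{f,f}(0)+\lambda\int F_{f,f}=1+\lambda(\int f)^2=1$. Apply Theorem \ref{rootn}.
\end{proof}

In particular, for $W=1$, the kernel condition of Cohen and Lindner \cite[Theorem 2.1]{CL} cannot be replaced by summability of the autocovariances, even for bounded integrable kernels.

\section{Conclusion}

We have identified the drivers and waiting times for which the standardized sample mean is asymptotically normal whatever the kernel, provided the partial sum variance diverges. For a driver with jumps, the conditions are a finite second moment of the waiting time and Cram\'er's condition. For integrable waiting times without Cram\'er's condition and such a driver, $|t|^{-1/2}$ is the critical decay of the kernel for summable autocovariances to guarantee a normal limit.

Two questions remain open. For $1<\beta<2$, Theorems \ref{sd} and \ref{laplace} leave undecided the waiting times that satisfy (C) and have $P(W>x)=O(x^{-\beta})$ but $\E W^\beta=\infty$. We also do not know the analogue of Theorem \ref{main}(b) for infinite mean.

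\end{document}
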